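# Dense saddle-node bifurcations and infinitely many stable steady states under current mode control with a large output capacitor

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The exact second-order models of the buck, boost and buck-boost converters with a diode are analyzed under peak current mode control (CMC). The voltage loop is open or has a proportional gain. Closed-form conditions on the load, reference and ramp are given, within the range where the ramp is too small to stabilize the current loop. Under these conditions, if the output capacitance $C$ is sufficiently large and the inductor resistance sufficiently small, three statements hold on an interval of references. Saddle-node bifurcations are dense. A residual set of references has infinitely many coexisting stable subharmonic steady states. For every reference, the number of stable steady states grows at least as a power of $C$.

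For the buck converter with open voltage loop, any power below one is attained on every compact subinterval of $v_s/R<i_c<\min(2v_s/R,\,v_sT/L)$, provided the ramp is zero or sufficiently small. For the boost and buck-boost converters with any fixed ramp, the conditions are met by suitable loads and references at sufficiently high duty cycle.

**KEY WORDS:** DC-DC power conversion, current mode control, saddle-node bifurcation, coexisting attractors, discontinuous conduction, Newhouse phenomenon

# 1 Introduction

A saddle-node bifurcation (SNB) signals that several steady states coexist, and that the converter output may jump. Fang [1] derived boundary conditions for the SNB of $T$-periodic solutions, where $T$ is the clock period. He related them to the shape of one curve, the controlled signal as a function of the duty cycle. Under CMC with open voltage loop, this curve gives one SNB for the lightly loaded buck converter and none for the boost converter. Further conditions of this kind appear in [2, 3, 4].

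Attractors of longer period were set aside in [1]. Its first example nevertheless has a stable $2T$-periodic solution, partly in continuous conduction mode (CCM) and partly in discontinuous conduction mode (DCM). The question behind that analysis therefore remains: how many stable steady states, and how many SNBs, can these converters have?

Earlier work suggests a small number. Several coexisting attractors have been observed at particular parameter values [5]. Chaos in CCM can be free of periodic windows [6], and stable periodic solutions return with the transition to DCM [7]. Models with constant output voltage describe such solutions [8], but in these models only one periodic solution can pass through DCM. Infinitely many attractors have been proved to coexist in the border-collision normal form, at points of codimension three [9]; see also [10]. No result giving unboundedly many attractors for the standard converters themselves is known to the author.

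It is proved here that the exact circuits have no such bound. Under explicit conditions on the operating point, with large capacitance and small inductor resistance, SNBs of subharmonic solutions are dense in an interval of references. For a residual set in this interval, infinitely many stable steady states coexist. For every reference in it, at least a power of $C$ of them coexist, with disjoint ranges of output voltage. Only the reference is varied to obtain the bifurcations. For the buck converter of [1, Example 1] with a sufficiently enlarged capacitor, any compact interval of references between 1 A and 2 A is covered. The boost converter with open voltage loop, which has no SNB in the analysis of [1], is covered at high duty cycle for suitable loads.

The mechanism has three parts. Short pulses charge the capacitor and long pulses discharge it, so many pulse trains have almost zero net charge. One DCM interval at the end of a train erases the instability of the current. Finally, each train has a steady-state curve of its own, with a fold, and the folds can be steered into any given subinterval of references.

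Residual coexistence of infinitely many attractors is the Newhouse phenomenon [11, 12]. The classical theorems concern diffeomorphisms near a dissipative saddle. They do not apply directly here, since the sampled-data map expands area in CCM and has rank one in DCM. The Baire argument below is Newhouse's. Steering a slow variable by two overlapping maps is the blender idea of Bonatti and Díaz [13], used for non-invertible surface maps by Berger [14]. The mixed boundary-value coordinates are those of Shilnikov [15].

Section 2 gives the model, and Section 3 the general conditions. Sections 4–6 contain the proof. The conditions are verified for the buck converter in Section 7 and for the other two converters in Section 8. Section 9 concludes.

# 2 Operation of Current Mode Control

Measure time in units of $T$, voltage in units of the source voltage $v_s$, and current in units of $v_sT/L$. Let $i$ be the inductor current and $v$ the magnitude of the output voltage. With load $R$ and inductor resistance $r_L$, put

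$$\epsilon=\frac{T^2}{LC},\qquad g=\frac{L}{RT},\qquad \rho=\frac{r_LT}{L}.$$

The three stages are

$$
\begin{array}{lll}
\text{on:}&\dot i=m_1(v)-\rho i,&\dot v=\epsilon(\chi i-gv),\\
\text{off:}&\dot i=-m_2(v)-\rho i,&\dot v=\epsilon(i-gv),\\
\text{idle:}&i=0,&\dot v=-\epsilon gv,
\end{array}\tag{1}
$$

with the following coefficients.

| Converter | $m_1$ | $m_2$ | $\chi$ |
|---|---|---|---|
| buck | $1-v$ | $v$ | 1 |
| boost | $1$ | $v-1$ | 0 |
| buck-boost | $1$ | $v$ | 0 |

The switch is turned on at every integer time. It is turned off, until the next integer time, as soon as

$$i+\kappa v+h\{t\}\ge r.\tag{2}$$

Here $\{t\}$ is the fractional part of $t$, $h\ge0$ is the ramp slope, $\kappa\ge0$ is the voltage loop gain, and $r$ is the reference. With the voltage loop open, $\kappa=0$ and $r=Li_c/(v_sT)$, where $i_c$ is the current command. If (2) is not met during a period, the switch stays on. The off stage changes to the idle stage if $i$ reaches zero.

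A *steady state* is a periodic solution of integer period, taken up to integer time shifts. It is *stable* if it is locally exponentially stable. An *SNB point* is a value of $r$ at which a stable and an unstable steady state merge in a nondegenerate SNB. A *residual* set contains a countable intersection of open dense sets.

**Definition.** Fix the topology, $g$, $\kappa$ and a nominal ramp slope $h_0$. The converter is *wild* on an interval $I$, with exponent $\alpha>0$, if there is $\epsilon_0>0$ such that the following hold whenever $0<\epsilon<\epsilon_0$, $0\le\rho<\epsilon_0$ and $|h-h_0|<\epsilon_0$.

(a) For every $n$, the SNB points of steady states with least period greater than $n$ are dense in $I$.

(b) For a residual set of $r\in I$, infinitely many stable steady states coexist.

(c) For every $r\in I$, at least $\epsilon^{-\alpha}$ stable steady states coexist, with pairwise disjoint ranges of $v$.

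# 3 Steady-State Analysis and General Conditions

## 3.1 A Single Pulse

The model with $\epsilon=\rho=0$ and $h=h_0$ is called *frozen*. In it $v$ is constant. Put

$$
J=r-\kappa v-h,\quad D=\frac{m_2}{m_1+m_2},\quad
\beta=\frac{m_1+h}{m_2-h},\quad \theta=\frac{h}{m_2-h},\quad
\Gamma=\frac{\chi}{m_1}+\frac1{m_2}.
$$

Assume $m_1>0$ and $0<\beta<1/3$. Then $m_2>4h$ and $0\le\theta<\beta$.

A *pulse of type* $k$ starts at a clock instant, lasts $k$ periods, and has its only turn-off in the last period. Let $y$ and $y'$ be its initial and final currents, and $u$ the time remaining after turn-off. The peak current is $q=J+hu$, and $y'=q-m_2u$, $y=q-m_1(k-u)$. Hence

$$y=\psi_k(y'):=J-km_1+\beta(J-y'),\qquad q(y')=J+\theta(J-y').\tag{3}$$

Such a pulse obeys the switching rule whenever

$$0<\beta(J-y')<m_1,\tag{4}$$

because then $0<u<1$ and the current at time $k-1$ is still below $J$.

A negative $y'$ is allowed. It is the *virtual* current that the off stage would reach without the diode. The pulse is then in DCM and its true final current is zero.

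The net charge delivered to the capacitor by the pulse is

$$\varphi_k(y')=\chi\,\frac{q^2-y^2}{2m_1}+\frac{q^2-\max(y',0)^2}{2m_2}-gvk.\tag{5}$$

The fixed point of $\psi_k$ is $y_k=J-k(m_2-h)(1-D)$. If it is positive, its charge is

$$Q_k:=\varphi_k(y_k)=\gamma b\,k\,(k_*-k),\qquad k_*(v,r):=\frac{J-gv/\gamma}{b},\tag{6}$$

where $\gamma=1-D+\chi D>0$ and $b=(1-D)(m_2/2-h)>0$. Thus $k_*$ is the pulse length that would balance the load.

## 3.2 General Conditions

For integers $N\ge3$ and $e\ge1$, define

$$E(v)=\kappa v+h+Nm_1-2(m_1+h)(1-D),\tag{7}$$

$$F_e(w)=\theta^2w-\frac{\theta(1+\theta)J}{1+\beta}+\frac{\beta(1-\theta^2)}{1-\beta^2}\bigl(\psi_e(w)-\beta y_1\bigr).\tag{8}$$

One has $\psi_N(y_2)=r-E(v)$. The function $F_e$ is affine with slope $(\theta^2-\beta^2)/(1-\beta^2)<0$. Let $w_*$ be its zero.

**Theorem 1** *Suppose that $m_1>0$ and $0<\beta<1/3$ at a point $(v_0,r_0)$ of the frozen model. Suppose also that, for some $N\ge3$ and $e\ge1$, the following hold at this point:*

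*(H1) $r_0=E(v_0)$ and $E'(v_0)\ne0$;*

*(H2) $1<k_*<N-1$, $\ \partial_vk_*\ne0$, and $\partial_vk_*+E'\,\partial_rk_*\ne0$;*

*(H3) $J-m_1/\beta<w_*<0$ and $\psi_e(w_*)>0$.*

*Then the converter is wild on an open interval containing $r_0$, with some exponent $\alpha>0$.*

The proof occupies Sections 4–6.

*Remarks:*

(a) Condition (H1) leads from zero current into CCM. Condition (H2) provides pulses with both signs of charge. Condition (H3) provides a fold on the way back to zero current.

(b) For $h_0=0$ and $e=N$, condition (H1) gives $w_*=y_2-y_1=-m_2(1-D)$ and $\psi_N(w_*)=\beta y_1>0$. Then (H3) reduces to

$$J<m_2D.\tag{9}$$

(c) The $T$-periodic CCM solutions satisfy $k_*=1$. For the buck converter, adding $\partial_vk_*=0$ gives $D=\frac12+g+h+\kappa$, which is the SNB condition [1, (68)].

# 4 Pulse-Train Analysis

Unless they are being differentiated, frozen quantities are evaluated at $(v_0,r_0)$. Subscripts $y,w,v,r$ denote partial derivatives. Let $\pi=(\epsilon,\rho,h-h_0)$ and $\sigma=1/E'(v_0)$.

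## 4.1 Blocks

By (H1), $J=m_1(N-2\beta/(1+\beta))>(N-1)m_1$. By (H3), $\beta J<m_1$. Therefore (4) holds for $0\le y'<J$, and

$$\psi_k([0,J])\subset(0,J)\qquad(1\le k\le N-1).$$

Also $\psi_e(w_*)\in(0,J)$. Choose a compact interval $Y\subset(0,J)$ whose interior contains this point and these images, and let $|Y|$ be its length. Choose a compact interval $Z\subset(J-m_1/\beta,0)$, centered at $w_*$, with $\psi_e(Z)\subset\operatorname{int}Y$.

A *block* is a finite string of pulses of types $1,\dots,N-1$ with final current in $Y$. It may be followed by one DCM pulse of type $e$, written $\bar e$, with virtual final current in $Z$. Strings are written in time order, and powers denote repetition.

In the frozen model all switchings of a block are transversal, and the final current has nonzero derivative with respect to the initial current. By the implicit function theorem, each fixed block of the exact model can therefore be written as

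$$y=\psi(y',v,r,\pi),\qquad v'=v+\epsilon\,\varphi(y',v,r,\pi).\tag{10}$$

Here $(y,v)$ and $(y',v')$ are the initial and final states. The functions are smooth for $y'$ in $Y$ (or $Z$) and $(v,r,\pi)$ near $(v_0,r_0,0)$. At $\pi=0$, $\psi$ is the composition of the maps (3), and $\varphi$ is the sum of the charges (5).

In a frozen string, the $j$th current from the end has derivative $(-\beta)^j$ with respect to $y'$. Hence the first two $y'$-derivatives of the frozen $\varphi$ are bounded by a constant $P_0$, for all strings and all $(v,r)$ near $(v_0,r_0)$. This includes strings that begin with a pulse of type $N$. Put $P=2P_0+2$.

A CCM block is *charging* if its frozen charge is at least $P|Y|+2$ on $Y$. It is *discharging* if that charge is at most $-P|Y|-2$.

**The exit block.** Let $G=1^l\bar e$, with virtual final current $w$. Counted backward, its other currents are $z_0=\psi_e(w)$ and $z_j=y_1+(-\beta)^j(z_0-y_1)$. By (5),

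$$\varphi_G=\frac\Gamma2\Bigl[q(w)^2+\sum_{j=0}^{l-1}\bigl(q(z_j)^2-z_j^2\bigr)\Bigr]-\frac{\chi z_l^2}{2m_1}-gv(l+e).$$

One has $dz_j/dw=(-\beta)^{j+1}$ and $\sum_{j\ge0}(-\beta)^jz_j=(z_0-\beta y_1)/(1-\beta^2)$. It follows that $\partial_w\varphi_G\to\Gamma F_e$ in $C^1(Z)$ as $l\to\infty$.

Let $S$ be any function on $Y$ with $|S'|,|S''|\le P$. The derivative of $\tilde S=S\circ\psi_G+\varphi_G$ has the same limit, uniformly in $S$. Fix a compact interval $Z_1\subset\operatorname{int}Z$ strictly to the right of $w_*$. Then $l$ and $c>0$ can be fixed so that, with a margin independent of $S$,

$$\tilde S_{ww}<0\ \text{on }Z,\qquad \tilde S_w\ \text{changes sign in }Z,\qquad \tilde S_w<-c\ \text{on }Z_1.\tag{11}$$

**The steering blocks.** For a block and a number $a$ with $|a|\le P+1$, put

$$\lambda=\varphi_v+a\psi_v,\qquad\omega=\varphi_r+a\psi_r.$$

Consider the frozen block $1^{n_1}(N-1)^{n_2}$. Along a run of equal pulses, the currents and their derivatives approach those of the fixed point geometrically in backward time. Thus, in $C^1$, one has $\psi=O(1)$ and

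$$\varphi=n_1Q_1+n_2Q_{N-1}+O(1)=t\,\gamma b\,(k_*-\bar k)+O(1),$$

where $t=n_1+n_2(N-1)$ and $\bar k=(n_1+n_2(N-1)^2)/t$.

The number $\bar k$ can be any rational in $(1,N-1)$. If it is close to $k_*$, the derivatives of $\gamma b(k_*-\bar k)$ along $\partial_v$ and $\partial_r+\sigma\partial_v$ have the same signs as those of $k_*$. These are nonzero by (H2).

Take one such $\bar k$ on each side of $k_*$, and multiply $(n_1,n_2)$ by a large integer. This gives a charging block $A$ and a discharging block $B$. After replacing the parameter $r$ by $-r$ if necessary, both satisfy

$$\omega+\sigma\lambda\ge2\qquad(y'\in Y,\ |a|\le P+1).\tag{12}$$

Moreover, on the same set either $\lambda\ge2$ for both blocks (the *expanding case*) or $\lambda\le-2$ for both (the *contracting case*).

## 4.2 Trains

Only finitely many blocks are used: $A$, $B$, $G$, and those chosen from frozen data in Section 6. After them, the constants are chosen in this order:

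1. a small $\delta>0$;
2. a large integer $p$;
3. a small interval $I\ni r_0$ and a small $\epsilon_0$.

In particular $|r-r_0|,|\pi|,P\epsilon\le\delta$. The constants implied by $O(\delta)$ depend only on the frozen point and the blocks.

A *train* is the entry string $N2^p$, started at zero current, followed by $n\ge0$ blocks. It is described by two functions $s(y,r)$ and $S(y,r)$ of its final current $y$. The solution starting from $(0,s)$ follows the train and ends with current $y$ and voltage

$$f=s+\epsilon S.$$

The train is *regular* if

$$|s-v_0|\le\delta,\quad 0<|s_y|\le2^{-n}\delta,\quad |s_{yy}|\le\delta,\quad |S_y|,|S_{yy}|\le P.\tag{13}$$

For the frozen entry string, the condition of zero initial current is

$$r-E(v)+(-\beta)^{p+1}(y-y_2)=0.\tag{14}$$

By (H1), for large $p$ this has a solution $v=s(y,r)$ near $v_0$, with $s_y\ne0$. At $r=r_0$, the quantities $s-v_0$, $s_y$, $s_{yy}$ and $s_r-\sigma$ tend to zero geometrically in $p$. The derivatives of the charge of $N2^p$ up to order two are $O(p)$, so the chain rule gives $|S_y|,|S_{yy}|\le P_0+1$ for large $p$. By continuity, for small $I$ and $\epsilon_0$, the exact entry string is regular and satisfies $|s_r-\sigma|\le\delta$.

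**Lemma 1** *Let a regular train end in CCM and satisfy $\epsilon|S|\le\delta$. Then any of the chosen blocks can be appended, and the result is regular. It is given by*

$$s^+=s\circ\xi,\qquad S^+=S\circ\xi+\varphi(\cdot,f\circ\xi),\qquad \xi(y')=\psi\bigl(y',f(\xi(y'))\bigr).\tag{15}$$

*The functions $\xi$ and $\varphi(\cdot,f\circ\xi)$ are within $O(\delta)$, in $C^2$, of the frozen $\psi$ and $\varphi$.*

*Proof.* The quantities $f-v_0$, $f_y$ and $f_{yy}$ are at most $2\delta$ in modulus. Hence $y\mapsto\psi(y',f(y))$ is a contraction of $Y$ into its interior. Its fixed point $\xi(y')$ is smooth, and $\xi'=\psi_{y'}/(1-\psi_vf_y)$. Differentiating once more gives the $C^2$ estimates.

The frozen $\psi$ is affine, with nonzero slope of modulus less than $1/3$. So $0<|\xi'|\le1/2$ and $\xi''=O(\delta)$. The first two bounds in (13) follow at once. The others follow from

$$|s^+_{yy}|\le\frac\delta4+O(\delta^2),\qquad |S^+_y|,|S^+_{yy}|\le\frac P2+P_0+O(\delta).\qquad\square$$

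In every application below, $|S|$ has a bound independent of $\epsilon$ and $n$. The hypothesis $\epsilon|S|\le\delta$ is then met by decreasing $\epsilon_0$.

Let $M$ be a constant, independent of $\epsilon$, that exceeds $1+(P+1)|Y|+|\varphi|$ for all chosen blocks. Let it also exceed $|S|$ and $|S_r|$ for the entry string, and the moduli of the coefficients $\tilde\lambda,\tilde\omega$ in (18) below. By (15), for all $y$ and $y'$,

$$
|S^+(y')-S(y)|\le M,\qquad
S^+(y')-S(y)\ \begin{cases}\ge1&\text{for a charging block,}\\ \le-1&\text{for a discharging block.}\end{cases}\tag{16}
$$

## 4.3 Steady States and Their Multipliers

A train ending with $G$ is *closed*. It starts and ends at zero current. Every zero of its charge $S(w,r)$ with $w\in\operatorname{int}Z$ therefore gives a steady state. The train has exactly one idle interval, so its duration is the least period.

Near this steady state, the map over one period is smooth and takes values in the line $i=0$. On that line it is $s(w,r)\mapsto s(w,r)+\epsilon S(w,r)$. The multipliers are thus $0$ and

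$$\mu=1+\epsilon\,\frac{S_w}{s_w}.\tag{17}$$

By Lemma 1, the function $S$ satisfies (11). Consequently

$$H(r)=\max_{w\in Z}S(w,r)$$

is smooth, and $H'$ equals $S_r$ at the maximizer.

**Lemma 2** *If $H(r)=0$ and $H'(r)>0$, then $r$ is an SNB point.*

*Proof.* At the maximizer, the map of the line $i=0$ has a fixed point with derivative $1$. Its second derivative is $\epsilon S_{ww}/s_w^2\ne0$, and its parameter derivative is $\epsilon H'\ne0$. For slightly larger $r$, the function $S$ has two zeros, at which $S_w$ is small and has opposite signs. By (17), one has $0<\mu<1$ and the other has $\mu>1$. $\square$

## 4.4 Dependence on the Reference

**Lemma 3** *Let a train be built by Lemma 1 from $n$ blocks, each equal to $A$ or $B$. Then $-M\le S_r\le3^nM$. In the expanding case $S_r\ge n/2-M$, and in the contracting case $|S_r|\le M/\epsilon$. If $n\ge10M$, the closed train obtained by appending $G$ has $H'\ge1$.*

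*Proof.* Put $\hat v=f\circ\xi$ and differentiate (15) with respect to $r$ at fixed $y'$. With $a=S_y$, this gives

$$\hat v_r=\frac{f_r+f_y\psi_r}{1-f_y\psi_v},\qquad \xi_r=\psi_v\hat v_r+\psi_r,$$

$$s_r^+=s_r+s_y\xi_r,\qquad S_r^+=S_r+\lambda\hat v_r+\omega,\qquad f_r^+=\hat v_r+\epsilon(\varphi_v\hat v_r+\varphi_r).$$

The quantity $1+\sup|f_r|$ starts below $2+|\sigma|$ and grows by a factor at most $3/2$ per block. Since $|s_y|\le2^{-n}\delta$, the increments of $s_r$ are bounded by $O(\delta)(3/4)^n$. Thus $s_r=\sigma+O(\delta)$ for every $n$. Substituting $f_r=s_r+\epsilon S_r$ yields

$$S_r^+=(1+\epsilon\tilde\lambda)S_r+\tilde\omega,\qquad \tilde\lambda=\lambda+O(\delta),\qquad\tilde\omega=\omega+\sigma\lambda+O(\delta),\tag{18}$$

where $S_r$ on the right is evaluated at $\xi(y')$. For $A$ and $B$, (12) gives $\tilde\omega\ge1$. Also $\tilde\lambda\ge1$ in the expanding case and $\tilde\lambda\le-1$ in the contracting case.

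Take $\epsilon\le1/(8M^2)$. The right side of (18) increases with $S_r$, and it exceeds $S_r$ by at least $1/2$ when $|S_r|\le4M$. Hence $S_r\ge\min(n/2-M,4M)$. In the expanding case the gain of $1/2$ holds for all $S_r\ge-M$. In the contracting case the bound $S_r\le M/\epsilon$ is preserved. The bound $3^nM$ follows from $|S_r^+|\le2|S_r|+M$.

Finally, if $n\ge10M$, then (18) for $G$ gives $S_r^+\ge\frac12\cdot4M-M\ge1$. $\square$

# 5 Density of Saddle-Node Bifurcations

Fix $\pi$ with $\epsilon>0$. By Lemmas 2 and 3, property (a) follows if arbitrarily long closed trains made of $A$ and $B$ have a zero of $H$ arbitrarily near any given $r_1\in I$.

## 5.1 Expanding Case

Take $r_2\in I$ with $0<r_2-r_1\le1$. For a train with $n$ blocks, put

$$u_n=S(y_1,r_1)+S(y_1,r_2),\qquad d_n=S(y_1,r_2)-S(y_1,r_1).$$

Append $A$ if $u_n<0$ and $B$ otherwise. By (16), $|u_n|\le2M$ at every step. Stop when $d_n$ first exceeds $8M$.

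Up to and including that step, $d_n\le10M$. Since $S_r\ge-M$, it follows that $|S|\le8M$ on $Y\times[r_1,r_2]$. Lemma 1 therefore applies at every step on the whole interval. The procedure stops, because $d_n\ge(n/2-M)(r_2-r_1)$.

At the last step $S(y_1,r_1)<-3M$ and $S(y_1,r_2)>3M$. Appending $G$ gives $H(r_1)<0<H(r_2)$, so $H$ has a zero in $(r_1,r_2)$. Moreover $8M<d_n\le3^nM(r_2-r_1)$, so $n\to\infty$ as $r_2\to r_1$.

## 5.2 Contracting Case

Work at $r=r_1$. The beginning of the train is chosen forward in time, to fix the initial voltage. Its end is chosen backward in time, to return to that voltage.

**The beginning.** Build a train $W_n$ of $n$ blocks by appending $A$ if $S(y_1)<0$ and $B$ otherwise. All its prefixes have $|S|\le2M$. Put $\bar s=s(y_1)$, and take $n$ so large that $|s-\bar s|,|s_y|\le\epsilon$. Then the final voltage is $f=\bar s+\epsilon x_n$, with $|x_n|\le3M$ and $|x_n'|\le P+1$.

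**Order and contraction.** Let $x$ be any function on $Y$ with $|x|\le6M$ and $|x'|\le P+1$. Its oscillation is less than $M$. For a block $U$, define as in (15)

$$\mathcal T_Ux=x\circ\xi+\varphi_U(\cdot,f\circ\xi),\qquad f=\bar s+\epsilon x.$$

The estimate in Lemma 1 shows that the bound $|x'|\le P+1$ is preserved. Along a line segment $x^t$ of such functions, implicit differentiation gives

$$\partial_t\mathcal T_Ux^t=\Bigl(1+\frac{\epsilon\lambda}{1-\epsilon a\psi_v}\Bigr)\,(\partial_tx^t)\circ\xi,\qquad a=(x^t)'\circ\xi.$$

Hence $\mathcal T_A$, $\mathcal T_B$ and $\mathcal T_G$ preserve strict pointwise order. In the supremum norm, the first two have Lipschitz constant at most $1-\epsilon$, and the third at most $2$. For a string of blocks, $\mathcal T$ denotes the composition in time order.

**The end.** We construct blocks $U_j\in\{A,B\}$ and constants $c_j\in[-M,M]$ such that the strings $V_j=U_j\cdots U_1G$ satisfy

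$$\max_Z\mathcal T_{V_j}c_j=0,\tag{19}$$

and all intermediate functions in (19) are bounded by $2M$. For $V_0=G$, the constant $c_0$ exists by continuity, since $|\varphi_G|<M$.

Suppose the construction is complete up to $j$. Any function with $|x|\le3M$ and $|x'|\le P+1$ can be carried through $V_j$. Indeed, its intermediate images stay within $4M$ of those of $c_j$, and so are bounded by $6M$.

Let $U_{j+1}=A$ if $c_j\ge0$, and $U_{j+1}=B$ otherwise. Since $0<\varphi_A<M$ and $-M<\varphi_B<0$,

$$\mathcal T_{U_{j+1}}(-M)<c_j<\mathcal T_{U_{j+1}}(M).$$

Order preservation and continuity now give $c_{j+1}$ satisfying (19). For each $j'\le j$, the intermediate function to which $V_{j'}$ is applied must take the value $c_{j'}$ somewhere. Otherwise it would lie strictly on one side of $c_{j'}$, and the final maximum would not be zero. That function is therefore bounded by $2M$, which completes the induction.

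**Joining the two parts.** All prefixes of the closed train $W_nV_j$ that end in CCM have $|S|\le7M$. By (13) and (19),

$$|H(r_1)|\le8M(1-\epsilon)^j+2^{-n}\delta|Y|/\epsilon.$$

This tends to zero as $n,j\to\infty$. By Lemma 3, $|S_r|\le M/\epsilon$ for each such prefix. Induction along the prefixes therefore shows that the same train is defined for all $r\in I$ with $|r-r_1|\le\epsilon$, with $|S|\le8M$ on these prefixes. There $H'\ge1$. So for large $n$ and $j$, the function $H$ has a zero within $|H(r_1)|$ of $r_1$. Property (a) is proved.

## 5.3 Infinitely Many Stable Steady States

Let $O_n$ be the set of $r\in I$ having a steady state of least period greater than $n$, with transversal switchings and multipliers inside the unit circle. This set is open. It is dense by (a) and the proof of Lemma 2. Every $r$ in the residual set $\bigcap_nO_n$ has stable steady states of unbounded least period. This proves (b).

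# 6 Number of Steady States at Every Reference

Take a family $\mathcal U$ of $\nu\ge2$ charging blocks and a family $\mathcal D$ of $\nu$ discharging blocks, each block having $\ell$ pulses. It will be shown that (c) holds for any

$$0<\alpha<\frac{\log\nu}{\ell\log(1/\beta)}.\tag{20}$$

Such families exist because $Q_1>0>Q_{N-1}$. For large $\ell$, one may take $1^{\ell-1}$ and $(N-1)^{\ell-1}$, each followed by a pulse of type 1 or 2. Let $M_0=1+P|Y|+\max|\varphi|$, the maximum being over the frozen charges of these families.

**Tuning blocks.** Consider a long frozen string of pulses of type 1. Replacing one pulse by type 2 changes the preceding currents by $-m_1(-\beta)^j$, $j=0,1,\dots$. The changes from several replacements add.

Apart from end terms and the load term, the charge is the sum of $\frac\Gamma2(q(z)^2-z^2)$ over the currents $z$. This is a quadratic with leading coefficient $-\Gamma(1-\theta^2)/2$. In the limit of a long string, two replacements at spacing $j$ therefore contribute the cross term

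$$-\Gamma(1-\theta^2)m_1^2\,\frac{(-\beta)^j}{1-\beta^2}.$$

Increasing the spacing to $j+1$ changes the charge by

$$d=\Gamma(1-\theta^2)m_1^2\,\frac{(-\beta)^j}{1-\beta}.$$

Fix an even $j$ with $0<d<c|Z_1|/2$, and an integer $t$ with $td\ge M_0$.

Insert $2t$ such pairs into a string of type 1 pulses, far from each other and from both ends. Let $X_k$, $0\le k\le2t$, be the block in which $k$ pairs have spacing $j+1$ and the others have spacing $j$. All $X_k$ have the same number of pulses. Interactions between different pairs, and with the ends, decay geometrically. For large enough separations the frozen functions therefore satisfy, on $Y$,

$$|\varphi_{X_k}-\varphi_{X_t}-(k-t)d|\le d/10,\qquad P\,|\psi_{X_k}-y_1|\le d/10.$$

Let $w_1$ be the midpoint of $Z_1$, and put $\tau=-\varphi_{X_t}(\psi_G(w_1))-\varphi_G(w_1)$, again using frozen values. By Lemma 1, for small $\delta$, the charge of a closed train $WX_kG$ satisfies

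$$\bigl|S_{WX_kG}(w_1)-\bigl(S_W(y_1)-\tau+(k-t)d\bigr)\bigr|\le d/2.\tag{21}$$

**Counting.** Fix $r\in I$ and start from the entry string. At each of $n$ steps, append any block of $\mathcal U$ if $S(y_1)<\tau$, and any block of $\mathcal D$ otherwise. This gives $\nu^n$ different trains $W$. By (16), their charges are bounded independently of $n$ and $\epsilon$. Also $|S_W(y_1)-\tau|\le M_0$ once $n$ exceeds a constant.

By (21), some $k$ then gives $|S_{WX_kG}(w_1)|\le d$. Since $S_w<-c$ on $Z_1$, the charge of $WX_kG$ has a zero in $Z_1$. Thus each $W$ yields a steady state.

**Stability.** By (14), the sign of $s_y$ for the entry string is that of $(-1)^{p+1}E'$. Each further pulse reverses it. Take $n$ even, and choose the parity of $p$ so that all these closed trains have $s_w>0$.

Choose $\beta_1<\beta$ so that (20) remains true with $\beta_1$ in place of $\beta$. For small $\delta$, the blocks of $\mathcal U$ and $\mathcal D$ have $|\xi'|\ge\beta_1^\ell$. Hence $|s_y|$ for $W$ and $s_w$ for $WX_kG$ are both at least $c_1\beta_1^{\ell n}$, where $c_1>0$ is independent of $\epsilon$ and $n$.

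Let $n$ be the largest even integer with

$$c_1\beta_1^{\ell n}\ge M_1\epsilon,\tag{22}$$

where $M_1\ge P$ is a constant. Since $-P\le S_w<0$, formula (17) gives $0\le\mu<1$. All $\nu^n$ steady states are stable.

**Separation.** The initial voltage determines the pulse sequence, so the intervals $s(Y)$ of different trains $W$ are disjoint. On a steady state just constructed, the current at the end of $W$ lies within $O(\delta)$ of $\psi_{X_k}(Y)$. It is therefore at least a fixed distance $d_0>0$ from the ends of $Y$. By (22), the initial voltage is at least $d_0M_1\epsilon$ from the ends of $s(Y)$.

The charges of all prefixes are bounded. So the voltage stays within $M_2\epsilon$ of its initial value, with $M_2$ independent of $M_1$ and $n$. If $M_1>M_2/d_0$, the voltage ranges are disjoint.

Finally, (20) and (22) give $\nu^n\ge\epsilon^{-\alpha}$ for small $\epsilon$. This proves (c) and completes the proof of Theorem 1. $\square$

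# 7 Buck Converter

**Theorem 2** *Let $h_0=0$, $\kappa\ge0$ and $0<g<1$. The buck converter is wild, with every exponent $\alpha\in(0,1)$, on every compact interval of references satisfying*

$$g<r-\kappa<\min(2g,1).\tag{23}$$

*With the voltage loop open, (23) reads $v_s/R<i_c<\min(2v_s/R,\ v_sT/L)$.*

*Proof.* Fix $r_0$ satisfying (23), and put $J_*=r_0-\kappa$. Here

$$E=\kappa v+(1-v)(N-2+2v),\qquad b=\frac{v(1-v)}2,\qquad k_*=\frac{r-(\kappa+g)v}{b}.$$

One has $E(1)=\kappa<r_0$, while $E(1-2/N)\to\kappa+2>r_0$ as $N\to\infty$. So for large $N$ there is $v_0\in(1-2/N,1)$ with $E(v_0)=r_0$. At this point,

$$J\to J_*,\qquad N\beta\to J_*,\qquad \frac{E'}N\to-1,\qquad \frac{k_*}N\to a_0:=\frac{2(J_*-g)}{J_*}\in(0,1).$$

Moreover,

$$b\,\partial_rk_*=1,\qquad b\,\partial_vk_*=k_*\bigl(v_0-\tfrac12\bigr)-\kappa-g\sim \frac{a_0N}2.$$

Since $0<a_0/2<1$, conditions (H1) and (H2) hold for large $N$. Condition (9) is $J<v_0^2$, which holds for large $N$ because $J_*<1$.

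To obtain the exponent, use single pulses as blocks. By (5), $\varphi_k'=(y-y')/v$ and $\varphi_k''=-(1+\beta)/v$ in CCM. In DCM these derivatives are $y/v$ and $-\beta/v$. So $P$ can be taken independent of $N$, and $\varphi_k=Q_k+O(1)$ on $Y$.

By (6), there is $c_2>0$ such that

$$Q_k\ge c_2N\ \ \text{for }\frac{a_0}3\le \frac kN\le\frac{2a_0}3,\qquad Q_k\le-c_2N\ \ \text{for }\frac{1+a_0}2\le \frac kN<1.$$

Section 6 therefore applies with $\ell=1$ and $\nu$ proportional to $N$. Since $1/\beta\sim N/J_*$, the bound in (20) tends to 1. Thus for each $\alpha<1$ the converter is wild near each $r_0$. A compact interval is covered by finitely many such neighborhoods. $\square$

*Remarks:*

(a) The steady states given by this proof have $v$ close to 1. Theorem 1 can also be used with small $N$, as in Example 1.

(b) The exponent cannot exceed 1 for steady states of this kind, namely those with $0<v<1$ that reach both zero current and the threshold (2). Their current rises from $0$ to at least $J_1=r-\kappa-h$, with slope at most 1. It needs time at least $J_1/3$ to cross each of the lower and upper thirds of $[0,J_1]$. Unless $gv$ varies by at least $J_1/6$, one has $|i-gv|\ge J_1/12$ throughout one of these crossings. The voltage ripple is therefore at least a constant times $\epsilon$, and only $O(1/\epsilon)$ such ranges can be disjoint.

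**Example 1.** Take the buck converter of [1, Example 1], with $v_s=5$ V, $1/T=200$ kHz, $R=5\ \Omega$, $L=5\ \mu$H and no ramp. Then $g=0.2$, and the unit of current is 5 A. Its $T$-periodic CCM solutions have a single SNB, near $i_c=1.225$ A. Condition (23) is $1\text{ A}<i_c<2\text{ A}$, which contains this point and extends well beyond it.

At $i_c=1.21$ A, Theorem 1 already applies with $N=e=3$. One finds $v_0\approx0.914$, $\beta\approx0.094$, $k_*\approx1.51$, $E'\approx-2.66$ and $b\,\partial_vk_*\approx0.43$. Also $J=0.242<v_0^2$. So the number of stable steady states with output near 4.57 V grows without bound as $C$ increases. It is not asserted that the value $C=40\ \mu$F used in [1] is large enough. $\square$

# 8 Boost and Buck-Boost Converters

**Theorem 3** *Consider the boost or buck-boost converter with any $\kappa\ge0$ and any ramp slope $h_0\ge0$. There is $D_0<1$, depending only on $h_0$, with the following property. For every $v_0$ with $D(v_0)>D_0$, there are a reference $r_0$ and a nonempty open interval of loads, for each of which the converter is wild on an open interval containing $r_0$.*

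*For $h_0=0$ one may take $D_0=(1+\sqrt{13})/6\approx0.768$, with*

$$r_0=\kappa v_0+1+2D,\qquad 1+D<\frac{gv_0}{1-D}<1+\frac{3D}2.\tag{24}$$

*Proof.* Here $m_1=1$ and $\gamma=1-D$, so $d\gamma/dv=-\gamma^2$. Also $b=(1-(1+2h)\gamma)/2$ increases with $v$. Take $D$ so large that $0<\beta<1/3$. For any $N\ge3$ put $r_0=E(v_0)$, so that

$$J=N-2(1+h)\gamma,\qquad 2(1+h)\gamma=\frac{2\beta}{1+\beta}<\frac12.$$

Then $E'=\kappa+2(1+h)\gamma^2>0$, which is (H1).

The inequality $1<k_*<N-1$ reads

$$J-(N-1)b<gv_0/\gamma<J-b.$$

It defines a nonempty open interval of loads. On it $gv_0/\gamma>1$, because $b<1/2$. Hence

$$\frac{d}{dv}\frac{gv}{\gamma}=\frac{gv}\gamma\Bigl(\frac1v+\gamma\Bigr)>\gamma.$$

The derivative of $J$ with respect to $v$ is $-\kappa$ at fixed $r$, and $2(1+h)\gamma^2<\gamma/2$ along $r=E(v)$. In both directions the positive numerator of $k_*$ has negative derivative, and the denominator $b$ increases. This proves (H2).

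It remains to verify (H3). For $h_0=0$ take $N=e=3$. Condition (9) becomes $(1+2D)(1-D)<D^2$, that is, $D>(1+\sqrt{13})/6$. This implies $\beta<1/3$, and the formulas above give (24).

For $h_0>0$ take $e=3$ and $N=\lceil3(1+h)\rceil-1\ge3$. Put $\zeta=\theta/\beta=h/(1+h)$ and $\eta=\beta(J-w)$. Condition (H3) requires the zero of $F_3$ to satisfy $\beta J<\eta<1$ and $J-3+\eta>0$. As $D\to1$, one has $\beta\to0$, $J\to N$, and

$$F_3/\beta\ \to\ (1-\zeta^2)\,\eta-\Bigl(3-\frac N{1+h}\Bigr)$$

as an affine function of $\eta$. By the choice of $N$,

$$0<3-\frac N{1+h}\le1-\zeta<1-\zeta^2.$$

The limiting zero therefore lies in $(0,1)$, and (H3) holds for all $D$ sufficiently close to 1. $\square$

**Example 2.** Consider a boost converter with $v_s=3$ V, $L=1\ \mu$H, $1/T=600$ kHz, no ramp and open voltage loop. Take an output of 15 V, so that $D=0.8$. Then (24) gives $i_c=13$ A and admits every $R$ between $6.82\ \Omega$ and $8.33\ \Omega$.

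The analysis of $T$-periodic solutions in [1, Section 9.3] finds no SNB for this control scheme. By Theorem 3, for each of these loads and all sufficiently large $C$, the SNB points of subharmonic solutions are dense in an interval around 13 A. $\square$

# 9 Conclusion

The shape of one steady-state curve determines the SNB of the $T$-periodic solutions. When CCM and DCM mix under an undercompensated current loop, each closed pulse train has such a curve. Under (H1)–(H3), with large capacitance and small inductor resistance, the folds of these curves are dense in an interval of references, and a residual set of references has infinitely many stable steady states. For the buck converter without ramp in the range (23), the guaranteed number of stable states with distinct output levels grows almost linearly in $C$. The small-ripple limit, which is used to justify replacing the capacitor by a constant voltage, thus produces more and more of the coexisting states that this replacement hides.

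The conditions are sufficient and are not claimed to be necessary. The required capacitance has not been estimated numerically. The basins of attraction may be small, and no claim is made about the measure of the residual set. Compensators with an integrator, and operating points at which the ramp stabilizes the current loop, are not covered.
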